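\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}

\def\E{\mathrm{E}}
\def\pr{\mathrm{P}}
\def\sign{\mathrm{sign}}
\def\bX{\mathbf{X}}
\def\bZ{\mathbf{Z}}
\def\bz{\mathbf{z}}
\def\bW{\mathbf{W}}
\def\be{\mathbf{e}}
\def\bbeta{\boldsymbol{\beta}}
\def\bxi{\boldsymbol{\xi}}
\def\cA{\mathcal{A}}
\def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\hM{\hat{\mathcal{M}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The limits of sure screening in the $t$-year survival model under covariate-dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening with estimating equations can detect polynomially small effects in the logistic $t$-year survival model when censoring is unrelated to the covariates. We determine how much of this remains when censoring is only conditionally independent, with conditional probability at least $g\in(0,1)$ of complete follow-up. We consider very sparse models with bounded coefficient norm, and $p\gg n$ independent covariates from a known symmetric law with normal, exponential or similar tails, where $\log p=n^{a+o(1)}$ and $0\le a<1$. For normal covariates, write the smallest effect as $\log(1/g)/(8\rho\log n)^{1/2}$. The minimax number of covariates that must be retained for sure screening is then $n^{\max(2\rho-1,0)+o(1)}$ if $\rho<1-a$, is $p\exp\{-n^{1-\rho+o(1)}\}$ if $1-a<\rho<1$, and is $\{1-o(1)\}p$ if $\rho>1$. The lower bounds apply to all procedures and come from explicit examples with one important covariate. They are attained in linear time by an iterative score procedure that uses the constants defining the model class. Marginal screening can be polynomially worse, although the covariates are independent: for $1/4<\rho\le1$, a sure screening rule that judges each covariate from its own values and the outcomes retains at least $n^{\rho-o(1)}$ covariates in the worst case.

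Keywords: Covariate-dependent censoring; Iterative screening; Minimax lower bound; Sure independence screening
\end{abstract}

\section{Introduction}
\label{sec:intro}

Genomic studies often ask which of a very large number of markers affect the chance of surviving to a fixed time. The analysis usually starts by discarding most of the markers. Such a step has the sure screening property if it keeps every important covariate with probability tending to one, and it is judged by how few covariates it keeps. Guarantees of this kind were given for linear models by \citet{FanLv2008} and for generalized linear models by \citet{FanSong2010}.

\citet{ZhaoLi2011} extended them to estimating equations. Their procedure, EEScreen, thresholds the components of an estimating function at the null parameter. Under their conditions it detects marginal signals of order $n^{-\kappa}$, and keeps polynomially many covariates, whenever $\log p_n=o(n^{1-2\kappa})$. Their leading application is the $t$-year survival model, with the estimating equation of \citet{Jung1996}. That equation requires the censoring time to be independent of both the survival time and the covariates.

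The customary assumption in survival analysis is weaker: the two times are independent given the covariates. With a positive probability of complete follow-up, this still identifies the regression coefficients. One might therefore hope that a better estimating equation, or an iterative procedure, would extend the guarantees to this case.

Earlier work gives reasons for caution. \citet{GorstRasmussenScheike2013} showed that covariate-dependent censoring can confound their screening statistic, which leaves open what other statistics can do. \citet{RobinsRitov1997} showed that identified parameters in missing data models need not be uniformly estimable when the nuisance functions are unrestricted. The closest quantitative results concern data missing not at random. There \citet{Ma2024} found that a bounded selection bias leads to the rate $(\log n)^{-1/2}$ for a normal mean; see \citet{Verchand2026} for high-dimensional estimation. Recovering a parameter from extreme covariate values is also familiar in econometrics \citep{Chamberlain1986,KhanTamer2010}. To our knowledge, none of this work determines how many covariates a screening procedure must keep.

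In this paper we find that number, with exact exponents, for very sparse $t$-year models with independent covariates. For normal covariates, no procedure can uniformly screen for effects of size $n^{-\kappa}$ while discarding a fixed fraction of the covariates, for any $\kappa>0$. The relevant scale is instead $(\log n)^{-1/2}$. As the constant on this scale decreases, the required model size passes through as many as four regimes. We also show that, over a range of signal strengths, every marginal thresholding rule keeps polynomially more covariates than necessary. The optimal size is reached by an iteration that recomputes a score statistic on subjects who are balanced with respect to the covariates still under consideration.

Section~\ref{sec:limits} describes the model, constructs the examples and states the lower bounds. Section~\ref{sec:marginal} treats marginal procedures, and Section~\ref{sec:iterative} gives the iterative procedure and the matching upper bounds. Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in the Appendix.

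\section{Lower bounds for sure screening}
\label{sec:limits}

\subsection{Model}
\label{sec:model}

Let $(\bX_i,T_i,C_i)$, $i=1,\ldots,n$, be independent copies of a $p_n\times1$ covariate vector $\bX$, a survival time $T$ and a censoring time $C$. We observe $\bX_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. For a fixed $t_0>0$, the $t$-year survival model is
\begin{equation}
\label{eq:model}
\pr(T\ge t_0\mid\bX)=\pi(\eta),\qquad \eta=\alpha_0+\bX^T\bbeta_0,\qquad \pi(\eta)=e^\eta/(1+e^\eta).
\end{equation}
The important covariates are $\cM=\{j:\beta_{0j}\ne0\}$. The constants in the following assumptions do not depend on $n$.

\begin{assumption}
\label{ass:design}
The covariates $X_j$ are independent with a common known density, not depending on $n$, that is symmetric, positive and continuous. They have variance one, and $-\log\pr(X_j>x)\sim c_1x^\nu$ as $x\to\infty$, for some $c_1>0$ and $\nu\ge1$. Also $p_n/n\to\infty$ and $\log p_n=n^{a+o(1)}$ for some $0\le a<1$.
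\end{assumption}

\begin{assumption}
\label{ass:censoring}
$T$ and $C$ are independent given $\bX$, and $\pr(C\ge t_0\mid\bX)\ge g$ for some $0<g<1$.
\end{assumption}

Normal covariates have $\nu=2$ and $c_1=1/2$, while Laplace and logistic covariates have $\nu=1$. We write
\[
\Gamma=\log(1/g),\qquad x_n(r)=(r\log n/c_1)^{1/\nu},
\]
so that $\pr\{X_j>x_n(r)\}=n^{-r+o(1)}$ for each fixed $r>0$.

\begin{assumption}
\label{ass:signal}
For some $\rho>0$, every $j\in\cM$ has $|\beta_{0j}|\ge b_n$, where $b_n=\Gamma/\{2x_n(\rho)\}$.
\end{assumption}

\begin{assumption}
\label{ass:sparse}
$|\alpha_0|\le c_2$, $\|\bbeta_0\|_2\le c_2$ and $|\cM|\le s_n$, where $c_2>0$, $s_n\ge1$, $s_n\log(2s_n)=o(\log n)$ and $s_nb_n^2\to0$.
\end{assumption}

Larger values of $\rho$ mean weaker signals. For normal covariates $b_n=\Gamma/(8\rho\log n)^{1/2}$. Assumption~\ref{ass:sparse} allows any fixed $s_n$, and $\cM$ may be empty.

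To see where $\Gamma$ comes from, let $A=I(Y\ge t_0)$ and $D=I(Y<t_0,\delta=1)$ indicate that a subject is known to be alive or dead at $t_0$. Conditional independence gives
\begin{equation}
\label{eq:odds}
\E(A\mid\bX)=G_0\pi(\eta),\qquad \E(D\mid\bX)=G_1\{1-\pi(\eta)\},\qquad g\le G_0\le G_1\le1,
\end{equation}
with $G_0=\pr(C\ge t_0\mid\bX)$ and $G_1=\pr(C\ge T\mid T<t_0,\bX)$. Among subjects of known status, the log odds of survival therefore lie in $[\eta-\Gamma,\eta]$. A covariate with coefficient $b_n$ moves $\eta$ by more than half the width of this interval in a fraction $n^{-\rho+o(1)}$ of the population.

\subsection{Examples}
\label{sec:examples}

Relation (\ref{eq:odds}) ignores the times at which deaths and censorings occur. We now construct distributions for which those times are of no help.

Fix an integer $L\ge2$ and divide $[0,t_0)$ into consecutive intervals $I_1,\ldots,I_{2L+1}$ of equal length. Let $\phi(\lambda)=-\log\{1-\lambda(1-g)\}$, and define $m_L$ and $h_L$ by
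\[
m_L-h_L=\phi\{1/(L+1)\},\qquad m_L+h_L=\phi\{L/(L+1)\}.
\]
Then $h_L\to\Gamma/2$ as $L\to\infty$. For real $m$, put $\bar\pi=\pi(m+m_L)$ and let $Q_m$ be the following law for $(Y,\delta)$:
\begin{itemize}
\item with probability $1-\bar\pi$, $\delta=1$ and $Y$ is uniform on $I_2\cup I_4\cup\cdots\cup I_{2L}$;
\item with probability $(1-g)\bar\pi$, $\delta=0$ and $Y$ is uniform on $I_1\cup I_3\cup\cdots\cup I_{2L+1}$;
\item with probability $g\bar\pi$, $\delta=0$ and $Y$ is uniform on $[t_0,2t_0)$.
\end{itemize}

\begin{lemma}
\label{lem:mixture}
If $|\eta-m|\le h_L$, there are absolutely continuous laws $F_\ell$ and $H_\ell$, $\ell=1,\ldots,L$, depending measurably on $(\eta,m)$, such that
\[
F_\ell([t_0,\infty))=\pi(\eta),\qquad H_\ell([t_0,\infty))\ge g\qquad\mbox{for every }\ell,
\]
and such that $(Y,\delta)\sim Q_m$ when $\ell$ is uniform and $(T,C)\mid\ell\sim F_\ell\times H_\ell$.
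\end{lemma}

The classical constructions of \citet{Tsiatis1975} and \citet{Peterson1976} let $T$ and $C$ be dependent. Here they are independent within each of $L$ strata, and all strata have the same survival probability at $t_0$. Consequently we can make the stratum a function of the covariates without violating (\ref{eq:model}) or Assumption~\ref{ass:censoring}.

Let $p''=\lfloor(np_n)^{1/2}\rfloor$ and $p'=p_n-p''$. Let $\bZ$ contain the first $p'$ covariates. Let $\bW$ contain the remaining ones, each transformed monotonically to be standard normal. Partition $[0,\infty)$ into $L$ intervals of equal probability under $|N(0,1)|$, and let $\ell(y)$ be the index of the interval containing $|y|$.

Take $\alpha_0=0$ and any $\bbeta_0$ supported on the first $p'$ coordinates. Call a measurable function $m(\bz)$ \emph{compatible} with $\bbeta_0$ if $|\eta-m(\bZ)|\le h_L$ always. For such a function and $\bxi\in\{\pm(p'')^{-1/2}\}^{p''}$, generate $(T,C)$ given $\bX$ from stratum $\ell(\bxi^T\bW)$ of Lemma~\ref{lem:mixture}, with parameters $\eta$ and $m(\bZ)$. Let $\pr_{\bxi}$ be the law of the $n$ observations. Let $Q[m]$ be their law when instead $(Y,\delta)\mid\bX\sim Q_{m(\bZ)}$.

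\begin{lemma}
\label{lem:hidden}
Under Assumption~\ref{ass:design}, for fixed $L$ there is a sequence $\Delta_n\to0$ such that, for every compatible pair $(m,\bbeta_0)$ and every event $E$,
\[
\min_{\bxi}\pr_{\bxi}(E)-\Delta_n\le Q[m](E)\le\max_{\bxi}\pr_{\bxi}(E)+\Delta_n.
\]
\end{lemma}

Randomizing a nuisance function follows \citet{RobinsRitov1997}, but no increasingly rough function is needed here. For normal covariates the stratum is a fixed step function of one linear score. The proof is a second moment calculation of the type used for dense regression by \citet{Ingster2010} and for even link functions by \citet{MondelliMontanari2019}.

Two choices of $m$ give our lower bounds. The first is $m=0$, under which the outcome is independent of all covariates. It is nearly compatible with an effect $b_n$ of any one covariate. The second is the midrange
\begin{equation}
\label{eq:midrange}
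m(\bz)=\frac{b_n}{2}\Big(\max_{j\le k}z_j+\min_{j\le k}z_j\Big).
\end{equation}
It conflicts with an effect $b_n$ of covariate $j\le k$ only when $z_j$ is far from another of the first $k$ covariates. This happens for at most about $kn^{1-2\rho}$ subjects. For $k$ well below $n^{2\rho-1}$, the data therefore cannot tell which of the $k$ covariates is important.

\subsection{Theoretical limits}
\label{sec:theory}

Let $\cP_n$ be the class of distributions satisfying (\ref{eq:model}) and Assumptions~\ref{ass:design}--\ref{ass:sparse}. A screening procedure is any, possibly randomized, data-dependent set $\hM\subseteq\{1,\ldots,p_n\}$. Its guaranteed success probability at size $d_n$ is
\[
S_n(d_n)=\inf_{\pr\in\cP_n}\pr(\cM\subseteq\hM,\ |\hM|\le d_n).
\]

\begin{theorem}
\label{thm:lower}
Under Assumptions~\ref{ass:design}--\ref{ass:sparse}, the following hold for every screening procedure and every $\varepsilon>0$.
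\begin{enumerate}
\item[(a)] If $1/2<\rho\le1$, then $S_n(n^{2\rho-1-\varepsilon})\to0$.
\item[(b)] If $1-a<\rho\le1$, then $S_n\{p_n\exp(-n^{1-\rho+\varepsilon})\}\to0$.
\item[(c)] If $\rho>1$, then $S_n(d_n)\le d_n/p_n+o(1)$ for every sequence $d_n$.
\end{enumerate}
These statements remain true if it is known that $\alpha_0=0$ and that $\bbeta_0$ has exactly one nonzero entry, equal to $b_n$.
\end{theorem}

In case (c), no procedure has a better asymptotic guarantee than choosing covariates at random. The proof of (c) also applies to any smaller positive coefficient, and hence to $n^{-\kappa}$ for every $\kappa>0$.

For comparison, suppose that the covariates are normal and that $C$ is independent of $(T,\bX)$. The EEScreen statistic is proportional to $n^{-1}\sum_iX_{ij}A_i$, whose mean is $G_0\beta_{0j}\E\pi'(\eta)$ by Stein's identity. Its errors are $O_P\{(\log p_n/n)^{1/2}\}$ uniformly in $j$. A suitable threshold then recovers $\cM$ exactly, for every $\rho$. The limits in Theorem~\ref{thm:lower} are thus caused by letting censoring depend on the covariates.

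\section{Marginal screening}
\label{sec:marginal}

Call a procedure \emph{marginal} if, for each $j$, the event $\{j\in\hM\}$ is determined by $(X_{ij},Y_i,\delta_i)$, $i=1,\ldots,n$. This includes EEScreen with any of the estimating equations considered by \citet{ZhaoLi2011}, as well as marginal regressions and marginal rank statistics. The threshold may depend on the outcomes, but not on the other covariates.

\begin{theorem}
\label{thm:marginal}
Under Assumptions~\ref{ass:design}--\ref{ass:sparse}, let $2^{-\nu}<\rho\le1$. If a marginal procedure satisfies $\inf_{\cP_n}\pr(\cM\subseteq\hM)\to1$, then for every $\varepsilon>0$,
\[
\sup_{\pr\in\cP_n}\pr(|\hM|\ge n^{\rho-\varepsilon})\to1.
\]
The same holds with $\cP_n$ replaced in both places by its subclass with $\|\bbeta_0\|_2\le b_n$.
\end{theorem}

When $\rho<1$, the exponent $\rho$ exceeds $\max(2\rho-1,0)$. The reason is that censoring can make almost $n^\rho$ unimportant covariates each look like an important one. Their extreme values occur mostly in different subjects, so these imitations rarely interfere. They can be exposed in subjects for whom one candidate is very high and another is very low.

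\section{Iterative screening}
\label{sec:iterative}

\subsection{Method}

Our procedure uses exactly those subjects. It depends on $g$, $c_2$, $a$, $\rho$ and the covariate distribution, and on two tuning parameters, an exponent $\rho_2>\rho$ and a target size $d_*$. Define
\[
u=x_n(\rho_2),\qquad \tau=\pr(X_1>u),\qquad \psi(x)=I(x>u)-I(x<-u).
\]
Let $\zeta=(b_nu-\Gamma/2)/4$, which is a positive constant, and put
\[
\Theta=\{\theta\in\zeta\mathbb{Z}:|\theta+\Gamma/2|\le c_2+\zeta\},\qquad
\mu=g\,\pi(\min\Theta)(1-e^{-\zeta})/4.
\]
The finite grid $\Theta$ deals with the unknown intercept. Split the sample into $\lceil\log^2n\rceil+2$ batches of common size $N=n^{1-o(1)}$, discarding any remainder.

A first pass will find a set $\cJ$ of covariates with large effects. We control for these through the weight $w_i=I(\|\bX_{i\cJ}\|_2\le\zeta/c_2)$, with mean $\bar w$. For $\theta\in\Theta$, $\sigma=\pm1$ and a set $\cA$ disjoint from $\cJ$, the score on one batch is
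\begin{equation}
\label{eq:score}
U_j(\cA)=N^{-1}\sum_iw_i\,I\Big\{\sum_{k\in\cA}\psi(X_{ik})=0\Big\}\,\psi(X_{ij})\,\sigma(A_i-e^\theta D_i).
\end{equation}
We use it either with $\cA=\emptyset$ and $j\notin\cJ$, or with $j\in\cA$. In both cases the product of the first three factors of a summand is nonzero with probability
\[
v(\cA)=2\tau\bar w\,q_{|\cA|},\qquad q_0=1,\qquad q_d=\pr\Big\{\sum_{k=2}^d\psi(X_k)=1\Big\}\quad(d\ge1).
\]
Finally let $u_0=x_n\{(1-a)/2\}$, $\tau_0=\pr(X_1>u_0)$ and $\mu_0=g\pi(-c_2)/2$. The procedure is as follows.
\begin{enumerate}
\item On batch 1, let $\cJ$ contain each $j$ for which $N^{-1}\sum_iA_iI(\sigma X_{ij}>u_0)\le\mu_0\tau_0/2$ for at least one sign $\sigma$.
\item For each $(\theta,\sigma)\in\Theta\times\{\pm1\}$,
\begin{enumerate}
\item on batch 2, set $\cA_1=\{j\notin\cJ:U_j(\emptyset)\ge2\mu v(\emptyset)\}$;
\item for $l=1,2,\ldots$, while $|\cA_l|>d_*$ and batches remain, use batch $l+2$ to set
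\[
\cA_{l+1}=\{j\in\cA_l:U_j(\cA_l)\ge2\mu v(\cA_l)\}.
\]
\end{enumerate}
\item Let $\hM$ be the union of $\cJ$ and the $2|\Theta|$ final sets.
\end{enumerate}
Given the thresholds, this takes $O(np_n)$ operations.

Repeated elimination on fresh data is a standard device in selection problems \citep{EvenDar2006}. The feature specific to (\ref{eq:score}) is the restriction to subjects with equally many high and low values in $\cA$, which forces
\begin{equation}
\label{eq:zero}
\sum_{j\in\cA}U_j(\cA)=0.
\end{equation}
However censoring biases the scores, it cannot make all of them positive. An important covariate keeps a positive expected score for a suitable $(\theta,\sigma)$, because its effect in these subjects exceeds the bias allowed by (\ref{eq:odds}).

\subsection{Theoretical properties}

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{ass:design}--\ref{ass:sparse}, for every $\varepsilon>0$ the tuning parameters can be chosen so that the following hold.
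\begin{enumerate}
\item[(a)] If $\rho<1-a$, then $S_n(n^{\max(2\rho-1,0)+\varepsilon})\to1$.
\item[(b)] If $1-a<\rho<1$ and step 2(b) is omitted, then $S_n\{p_n\exp(-n^{1-\rho-\varepsilon})\}\to1$.
\item[(c)] Let $\rho<1-a$, and restrict $\cP_n$ to $\|\bbeta_0\|_2\le r_n$ for a sequence $r_n\to0$. Taking $\cJ=\emptyset$ and omitting step 2(b) gives a marginal procedure with $S_n(n^{\rho+\varepsilon})\to1$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:size} combines Theorems~\ref{thm:lower} and \ref{thm:upper}. For $a>0$, the required size jumps at $\rho=1-a$ from at most a power of $n$ to $p_n^{1-o(1)}$. In particular, the size $n/\log n$ suggested by \citet{FanLv2008} is attainable when $\rho<1-a$ and unattainable when $\rho>1-a$.

\begin{table}[ht]
\caption{\label{tab:size}Minimax size of the screened model under Assumptions~\ref{ass:design}--\ref{ass:sparse}}
\begin{center}
\begin{tabular}{ll}
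\hline
Signal strength & Number of covariates retained\\
\hline
$\rho\le1/2$ and $\rho<1-a$ & $n^{o(1)}$\\
$1/2<\rho<1-a$ & $n^{2\rho-1+o(1)}$\\
$1-a<\rho<1$ & $p_n\exp\{-n^{1-\rho+o(1)}\}$\\
$\rho>1$ & $\{1-o(1)\}p_n$\\
\hline
\end{tabular}
\end{center}
\end{table}

Part (c) shows that the exponent in Theorem~\ref{thm:marginal} is exact when $2^{-\nu}<\rho<1-a$ and $\|\bbeta_0\|_2\le r_n$, with $b_n\le r_n\to0$. For example, take normal covariates, polynomial $p_n$ and $\rho=1/2$. On this class the best marginal procedure keeps $n^{1/2+o(1)}$ covariates, while the iterative procedure keeps $n^{o(1)}$.

\section{Discussion}
\label{sec:discussion}

We have shown that the polynomial signal strengths available to EEScreen in the $t$-year model cannot be carried over to conditionally independent censoring by any procedure. Under Assumptions~\ref{ass:design}--\ref{ass:sparse} we have also found the best possible model size, apart from the boundary values $\rho=1-a$ and $\rho=1$. Iterative screening is usually motivated by correlation among the covariates. Our results show that censoring alone can make a joint analysis necessary.

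Bounded covariates make the problem harder. Lemma~\ref{lem:hidden} uses no property of the covariate distribution other than independence and continuity. If $|X_j|\le x_{\max}$ and $0<b<\Gamma/(2x_{\max})$, then for large $L$ the function $m=0$ is compatible with a coefficient $b$ on any one of the first $p'$ covariates. The bound in Theorem~\ref{thm:lower}(c) then holds for an effect that does not shrink with $n$.

The examples use the fact that the $t$-year model leaves the timing of deaths before $t_0$ unspecified. They do not apply to the Cox or accelerated failure time models. They also do not apply when $G_0$ is a known function of $\bX$, since $A/G_0-\pi(\eta)$ is then an unbiased residual. The upper bounds are asymptotic and use only subjects with extreme covariate values, and we make no claim about their performance at moderate sample sizes. The optimal size for correlated covariates, and adaptation to unknown $g$ and $\rho$, remain open.

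\begin{thebibliography}{99}

\bibitem[Chamberlain(1986)]{Chamberlain1986}
Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} \textbf{32}, 189--218.

\bibitem[Even-Dar et al.(2006)]{EvenDar2006}
Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research} \textbf{7}, 1079--1105.

\bibitem[Fan and Lv(2008)]{FanLv2008}
Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society, Series B} \textbf{70}, 849--911.

\bibitem[Fan and Song(2010)]{FanSong2010}
Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. \emph{Annals of Statistics} \textbf{38}, 3567--3604.

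\bibitem[Gorst-Rasmussen and Scheike(2013)]{GorstRasmussenScheike2013}
Gorst-Rasmussen, A. and Scheike, T. H. (2013). Independent screening for single-index hazard rate models with ultrahigh dimensional features. \emph{Journal of the Royal Statistical Society, Series B} \textbf{75}, 217--245.

\bibitem[Ingster et al.(2010)]{Ingster2010}
Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics} \textbf{4}, 1476--1526.

\bibitem[Jung(1996)]{Jung1996}
Jung, S.-H. (1996). Regression analysis for long-term survival rate. \emph{Biometrika} \textbf{83}, 227--232.

\bibitem[Khan and Tamer(2010)]{KhanTamer2010}
Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} \textbf{78}, 2021--2042.

\bibitem[Ma et al.(2024)]{Ma2024}
Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

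\bibitem[Mondelli and Montanari(2019)]{MondelliMontanari2019}
Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. \emph{Foundations of Computational Mathematics} \textbf{19}, 703--773.

\bibitem[Peterson(1976)]{Peterson1976}
Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. \emph{Proceedings of the National Academy of Sciences} \textbf{73}, 11--13.

\bibitem[Robins and Ritov(1997)]{RobinsRitov1997}
Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} \textbf{16}, 285--319.

\bibitem[Tsiatis(1975)]{Tsiatis1975}
Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} \textbf{72}, 20--22.

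\bibitem[Verchand et al.(2026)]{Verchand2026}
Verchand, K. A., Pensia, A., Haque, S., and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

\bibitem[Zhao and Li(2011)]{ZhaoLi2011}
Zhao, S. D. and Li, Y. (2011). Sure screening for estimating equations in ultra-high dimensions. arXiv:1110.6817.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:mixture}}

Since $|\eta-m|\le h_L$, there is a unique $\lambda\in[1/(L+1),L/(L+1)]$ with $\phi(\lambda)=m+m_L-\eta$. Write $\pi=\pi(\eta)$ and define
\[
g_1=1-\lambda(1-g)\bar\pi,\qquad g_0=g\bar\pi/\pi.
\]
The odds $\pi/(1-\pi)$ equal $\bar\pi\{1-\lambda(1-g)\}/(1-\bar\pi)$. The numerator and denominator of this fraction sum to $g_1$, so
\begin{equation}
\label{eq:masses}
g_1(1-\pi)=1-\bar\pi,\qquad (g_1-g_0)\pi=(1-\lambda)(1-g)\bar\pi,\qquad g_0\pi=g\bar\pi.
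\end{equation}
Together with $\pi\le\bar\pi$, this gives $g\le g_0\le g_1\le1$. Both $\lambda$ and $1-\lambda$ lie in $[1/(L+1),L/(L+1)]$, so there are unique $r,r'\in[0,1]$ with
\begin{equation}
\label{eq:ends}
\lambda(1-r+r/L)=(1-\lambda)(1-r'+r'/L)=1/(L+1).
\end{equation}

All masses below are spread uniformly over the stated intervals. Let $F_\ell$ put mass $1-\pi$ on $I_{2\ell}$ and mass $\pi$ on $[2t_0,3t_0)$. Let $H_\ell$ consist of
\begin{itemize}
\item an early part of mass $1-g_1$, with a fraction $r$ on $I_{2\ell-1}$ and the rest on $I_1$;
\item a late part of mass $g_1-g_0$, with a fraction $r'$ on $I_{2\ell+1}$ and the rest on $I_{2L+1}$;
\item mass $g_0$ on $[t_0,2t_0)$.
\end{itemize}
These laws have the required masses on $[t_0,\infty)$.

An early censoring is always observed, and has probability $\lambda(1-g)\bar\pi$. Otherwise a death in $I_{2\ell}$ is observed if it occurs, and the censoring time is observed if it does not. The three expressions in (\ref{eq:masses}) are therefore the probabilities of an observed death, an observed late censoring, and $Y\ge t_0$. None of these probabilities depends on $\ell$. The three types of outcome thus have the probabilities required by $Q_m$, and observed deaths are uniform on the even intervals.

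Given an observed censoring before $t_0$, each of $I_1$ and $I_{2L+1}$ has probability $1/(L+1)$ by (\ref{eq:ends}). The other $L-1$ odd intervals have the common probability $\{\lambda r+(1-\lambda)r'\}/L$, which must then also equal $1/(L+1)$. Hence $(Y,\delta)\sim Q_m$.

\section{Proof of Lemma~\ref{lem:hidden}}

Compare two laws for $(\bW_i,\ell_i)$, $i=1,\ldots,n$. In the first, the $\ell_i$ are independent, uniform and independent of the $\bW_i$. In the second, $\bxi$ is drawn uniformly and $\ell_i=\ell(\bxi^T\bW_i)$. The second has density
\[
\Lambda=\E_{\bxi}\prod_{i=1}^nL\,I\{\ell_i=\ell(\bxi^T\bW_i)\}
\]
with respect to the first. Under the first law, $\E\Lambda^2=\E f(R)^n$. Here $R=\bxi^T\bxi'$ for independent copies $\bxi,\bxi'$, and $f(r)=L\,\pr\{\ell(V)=\ell(V')\}$ for a standard bivariate normal pair $(V,V')$ with correlation $r$.

Let $\chi_k$ be the orthonormal Hermite polynomials. They satisfy $\E\chi_k(V)\chi_{k'}(V')=r^kI(k=k')$, so
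\[
f(r)=\sum_{k\ge0}a_kr^k,\qquad a_k=L\sum_{j=1}^L\big[\E\,I\{\ell(V)=j\}\chi_k(V)\big]^2\ge0.
\]
We have $a_0=1$ and $\sum_ka_k=f(1)=L$. Also $a_1=0$, because $\ell$ is even. Thus $0\le f(r)\le1+Lr^2$.

Now $R$ is an average of $p''$ independent signs, so $\E e^{tR}\le\exp\{t^2/(2p'')\}$. With $V$ an independent standard normal variable, for large $n$,
\[
\E\Lambda^2\le\E e^{nLR^2}=\E e^{(2nL)^{1/2}RV}\le\E e^{nLV^2/p''}=(1-2nL/p'')^{-1/2}.
\]
This tends to one because $p''/n\to\infty$. The total variation distance between the two laws is therefore at most $\Delta_n=(\E\Lambda^2-1)^{1/2}/2\to0$.

Starting from either law, draw the $\bZ_i$ independently, and draw $(T_i,C_i)$ from stratum $\ell_i$. By Lemma~\ref{lem:mixture}, the first law produces $Q[m]$. The second produces the average of the $\pr_{\bxi}$. A common randomization cannot increase total variation distance, which proves the lemma. For the same reason, $E$ may involve independent auxiliary randomness.

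\section{Proof of Theorem~\ref{thm:lower}}

It suffices to consider small $\varepsilon$. In each part we fix $\rho_1\in(0,\rho)$, and then fix $L$ so large that
\[
h_L>b_nx_n(\rho_1)=(\Gamma/2)(\rho_1/\rho)^{1/\nu}.
\]
For a function $m$ and $j\le p'$, let $m^{(j)}(\bz)$ be the point of $[b_nz_j-h_L,b_nz_j+h_L]$ nearest to $m(\bz)$. It is compatible with $\bbeta_0=b_n\be_j$, where $\be_j$ is the $j$th unit vector. The corresponding distributions belong to $\cP_n$ for large $n$.

Let $d_n$ be the size in the relevant part of the theorem, and let $E_j=\{j\in\hM,\ |\hM|\le d_n\}$. Lemma~\ref{lem:hidden} gives
\begin{equation}
\label{eq:reduction}
S_n(d_n)\le Q[m^{(j)}](E_j)+\Delta_n.
\end{equation}
The total variation distance between $Q[m]$ and $Q[m^{(j)}]$ is at most $n\pr\{m^{(j)}(\bZ)\ne m(\bZ)\}$. Since $\sum_jI(E_j)\le d_n$, averaging (\ref{eq:reduction}) over $j\le k$, for any $k\le p'$, yields
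\begin{equation}
\label{eq:average}
S_n(d_n)\le d_n/k+n\max_{j\le k}\pr\{m^{(j)}(\bZ)\ne m(\bZ)\}+\Delta_n.
\end{equation}

\emph{Part (a).} Take $\rho_1>\rho-\varepsilon/4$ and $k=\lfloor n^{2\rho-1-\varepsilon/2}\rfloor$, so that $k\le n\le p'$ for large $n$. Let $m$ be given by (\ref{eq:midrange}). If $m^{(j)}(\bz)\ne m(\bz)$, then $z_j$ is more than $x_n(\rho_1)$ from the midrange of $z_1,\ldots,z_k$. It is then more than $2x_n(\rho_1)$ from their maximum or their minimum. As $\nu\ge1$, convexity shows that some $j'\le k$ with $j'\ne j$ has
\[
|z_j|^\nu+|z_{j'}|^\nu\ge2x_n(\rho_1)^\nu=2\rho_1\log n/c_1.
\]
For every $c<c_1$ we have $\E\exp(c|X_1|^\nu)<\infty$. By Markov's inequality, the displayed event has probability at most $n^{-2\rho_1+o(1)}$ for each $j'$. The middle term of (\ref{eq:average}) is thus at most $kn^{1-2\rho_1+o(1)}\to0$. Also $d_n/k\to0$.

\emph{Part (b).} Take $\rho_1>\rho-\varepsilon$ and $m=0$. Then $m^{(j)}(\bZ)\ne0$ with probability at most $n^{-\rho_1+o(1)}$. For every real $t$, the density of $Q_t$ with respect to $Q_0$ is at most $1/\min\{\pi(m_L),1-\pi(m_L)\}$. Hence the Kullback--Leibler divergence satisfies
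\[
\mathrm{KL}(Q[m^{(j)}]\,\|\,Q[0])\le n^{1-\rho_1+o(1)}.
\]
Some $j\le p'$ has $Q[0](E_j)\le d_n/p'$. We use Fano's inequality in the form
\[
P(E)\log\{1/Q(E)\}\le\mathrm{KL}(P\,\|\,Q)+\log2,
\]
valid for any two laws and any event. Since $\log(p'/d_n)=n^{1-\rho+\varepsilon}+o(1)$, it follows that $Q[m^{(j)}](E_j)\to0$. Now apply (\ref{eq:reduction}).

\emph{Part (c).} We may assume $d_n\le p_n$. Take $\rho_1>1$, $m=0$ and $k=p'$ in (\ref{eq:average}). The middle term is at most $n^{1-\rho_1+o(1)}\to0$, and $p'/p_n\to1$.

\section{Proof of Theorem~\ref{thm:marginal}}

We may assume $\varepsilon<\rho$. Fix $\rho_1\in(\rho-\varepsilon/2,\rho)$ and $\rho_3\in(1,2^\nu\rho)$. Both $b_nx_n(\rho_1)$ and $b_nx_n(\rho_3)$ are constants, and we can fix $L$ so large that
\begin{equation}
\label{eq:margins}
0<b_nx_n(\rho_1)<h_L,\qquad b_nx_n(\rho_3)<2h_L.
\end{equation}
Let $k=\lfloor n^{\rho-\varepsilon/2}\rfloor$ and $\psi_1(x)=\sign(x)I\{|x|>x_n(\rho_1)\}$. Set
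\[
m(\bz)=h_L\,\sign\Big\{\sum_{j\le k}\psi_1(z_j)\Big\},\qquad \sign(0)=0.
\]
This function is compatible with $\bbeta_0=\mathbf{0}$.

Fix $j\le k$. The law $Q_t$ is affine in $\pi(t+m_L)$. Therefore, under $Q[m]$, the conditional law of $(Y,\delta)$ given $X_j=x$ is $Q_{\tilde m(x)}$, where
\[
\pi\{\tilde m(x)+m_L\}=\E[\pi\{m(\bZ)+m_L\}\mid X_j=x].
\]
Because $k\pr\{|X_1|>x_n(\rho_1)\}\to0$, all the other terms in the sum defining $m$ vanish with probability tending to one. Hence $\tilde m(x)=h_L\psi_1(x)+o(1)$ uniformly in $x$. The strict inequalities in (\ref{eq:margins}) now imply, for large $n$, that
\[
|\tilde m(x)-b_nx|\le h_L\qquad\mbox{whenever }|x|\le x_n(\rho_3).
\]

Let $m_j^*(\bz)$ be the point of $[b_nz_j-h_L,b_nz_j+h_L]$ nearest to $\tilde m(z_j)$. It is compatible with $b_n\be_j$. The laws of $(X_{ij},Y_i,\delta_i)_{i\le n}$ under $Q[m]$ and $Q[m_j^*]$ differ in total variation by at most $n\pr\{|X_1|>x_n(\rho_3)\}\to0$. Marginality, Lemma~\ref{lem:hidden} and the assumed sure screening property give
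\[
Q[m](j\in\hM)\ge Q[m_j^*](j\in\hM)-o(1)\ge1-o(1),
\]
uniformly in $j\le k$. Markov's inequality, applied to the number of omitted $j\le k$, shows that $Q[m](|\hM|\ge k/2)\to1$. By Lemma~\ref{lem:hidden}, the same holds along a sequence of laws $\pr_{\bxi}$ with $\bbeta_0=\mathbf{0}$. Finally, $k/2\ge n^{\rho-\varepsilon}$ for large $n$, and every model used has $\|\bbeta_0\|_2\le b_n$.

\section{Proof of Theorem~\ref{thm:upper}}

It suffices to consider small $\varepsilon$. All constants and $o(1)$ terms are uniform over $\cP_n$. We use the following consequence of Bernstein's inequality. If $V_1,\ldots,V_N$ are independent and identically distributed, $|V_i|\le B$ and $\pr(V_i\ne0)\le v$, then
\begin{equation}
\label{eq:bernstein}
\pr\Big(\Big|N^{-1}\sum_iV_i-\E V_1\Big|>tv\Big)\le2\exp\Big(-\frac{t^2Nv}{2B^2+4Bt/3}\Big).
\end{equation}

\subsection*{Large effects}

If $j\notin\cM$, then $X_j$ is independent of $\eta$. By symmetry, $\eta\ge-c_2$ with probability at least $1/2$. Thus (\ref{eq:odds}) gives $\E\{A\,I(\sigma X_j>u_0)\}\ge\mu_0\tau_0$ for both signs.

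If instead $|\beta_{0j}|u_0\ge K_0$ and $\sigma=-\sign(\beta_{0j})$, Chebyshev's inequality for $\sum_{k\ne j}\beta_{0k}X_k$ gives
\[
\E\{A\,I(\sigma X_j>u_0)\}\le\tau_0\{\pi(c_2-K_0/2)+4c_2^2/K_0^2\}\le\mu_0\tau_0/4,
\]
for a sufficiently large constant $K_0$.

We have $N\tau_0=n^{(1+a)/2+o(1)}\gg\log p_n$. By (\ref{eq:bernstein}), with probability tending to one all $2p_n$ statistics in step 1 are within $\mu_0\tau_0/4$ of their means. On that event,
\begin{equation}
\label{eq:pilot}
\cJ\subseteq\cM,\qquad \sum_{j\notin\cJ}\beta_{0j}^2\le s_nK_0^2/u_0^2=O(s_nb_n^2)=o(1).
\end{equation}
Condition on such a set $\cJ$. The covariate density is positive and continuous, so for some $c>0$,
\[
1\ge\bar w\ge\pr\{|X_1|\le\zeta/(c_2s_n^{1/2})\}^{s_n}\ge(cs_n^{-1/2})^{s_n}=n^{-o(1)}.
\]
From now on, expectations for a batch are conditional on the earlier batches. Let $u_j(\cA)=\E U_j(\cA)$ and $B=\max(1,e^{\max\Theta})$. Then $|u_j(\cA)|\le Bv(\cA)$, and (\ref{eq:bernstein}) gives, for a constant $c_3>0$,
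\begin{equation}
\label{eq:deviation}
\pr\{|U_j(\cA)-u_j(\cA)|>\mu v(\cA)\}\le2\exp\{-c_3Nv(\cA)\}.
\end{equation}

\subsection*{The number of large expected scores}

Fix any $(\theta,\sigma)$. The variables $w\psi(X_j)$, $j\notin\cJ$, are orthogonal, each with second moment $v(\emptyset)=2\tau\bar w$. Bessel's inequality applied to $w(A-e^\theta D)$ gives $\sum_{j\notin\cJ}u_j(\emptyset)^2\le B^2\bar w\,v(\emptyset)$. Hence
\begin{equation}
\label{eq:bessel}
|\{j\notin\cJ:u_j(\emptyset)\ge\mu v(\emptyset)\}|\le K_1/\tau,\qquad K_1=B^2/(2\mu^2).
\end{equation}
For $|\cA|\ge2$, the $u_j(\cA)$ with $j\in\cA$ sum to zero by (\ref{eq:zero}), and each is at least $-Bv(\cA)$. Therefore
\begin{equation}
\label{eq:shrink}
|\{j\in\cA:u_j(\cA)\ge\mu v(\cA)\}|\le\frac{B}{B+\mu}|\cA|.
\end{equation}
Also, for $2\le d\le K_1/\tau$ and large $n$,
\begin{equation}
\label{eq:balance}
q_d\ge(d-1)\tau(1-2\tau)^{d-2}\ge c_4d\tau,\qquad c_4=e^{-4K_1}/2.
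\end{equation}

\subsection*{The expected score of an important covariate}

Set $d_*=n^{\max(2\rho_2-1,0)+\varepsilon/2}$. Fix $j\in\cM\setminus\cJ$, let $\sigma=\sign(\beta_{0j})$, and choose $\theta\in\Theta$ with $|\theta-\alpha_0+\Gamma/2|\le\zeta$. We claim that, for large $n$,
\begin{equation}
\label{eq:signal}
u_j(\cA)\ge3\mu v(\cA)
\end{equation}
if $\cA=\emptyset$, and also for all $\cA\ni j$ with $d_*<|\cA|\le K_1/\tau$.

Let $E$ be the event that $w=1$, $\psi(X_j)\ne0$ and $\sum_{k\in\cA}\psi(X_k)=0$. It has probability $v(\cA)$. Put $\mathcal{N}=\cM\setminus(\cJ\cup\{j\})$. For $k\in\mathcal{N}\setminus\cA$, we have $\pr\{\psi(X_k)\ne0\mid E\}=2\tau$. For $k\in\mathcal{N}\cap\cA$, this probability is at most
\[
\bar w(2\tau)^2/v(\cA)=2\tau/q_{|\cA|}\le2/(c_4d_*)
\]
by (\ref{eq:balance}). Since $s_n=n^{o(1)}$, given $E$ we have $\psi(X_k)=0$ for all $k\in\mathcal{N}$ with probability $1-o(1)$.

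Next condition on $\bX_{\cJ}$ and on all the $\psi(X_k)$, which together determine $E$. When $\psi(X_k)=0$ throughout $\mathcal{N}$, the $X_k$ with $k\in\mathcal{N}$ are conditionally independent and symmetric, with variance at most one. Chebyshev's inequality and (\ref{eq:pilot}) show that $|\sum_{k\in\mathcal{N}}\beta_{0k}X_k|\le\zeta$ with conditional probability $1-o(1)$. Moreover $w=1$ implies $|\sum_{k\in\cJ}\beta_{0k}X_k|\le\zeta$. Thus, given $E$, with probability $1-o(1)$,
\begin{equation}
\label{eq:index}
|\eta-\alpha_0-\beta_{0j}X_j|\le2\zeta.
\end{equation}

On $E$ we have $|\beta_{0j}X_j|\ge b_nu=\Gamma/2+4\zeta$. If (\ref{eq:index}) holds and $\sigma\psi(X_j)=1$, then $\eta\ge\theta+\Gamma+\zeta$, and (\ref{eq:odds}) gives
\[
\E(A-e^\theta D\mid\bX)=\pi(\eta)(G_0-G_1e^{\theta-\eta})\ge g\pi(\theta)(1-e^{-\zeta})\ge4\mu.
\]
If (\ref{eq:index}) holds and $\sigma\psi(X_j)=-1$, then $\eta\le\theta-\zeta$, and
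\[
\E(A-e^\theta D\mid\bX)=\{1-\pi(\eta)\}(G_0e^\eta-G_1e^\theta)\le-g\pi(\theta)(1-e^{-\zeta})\le-4\mu.
\]
Here we used $g\le G_0\le G_1$ and $\{1-\pi(\theta)\}e^\theta=\pi(\theta)$. Since $|A-e^\theta D|\le B$, we conclude that $u_j(\cA)\ge\{4\mu-o(1)\}v(\cA)$. This proves (\ref{eq:signal}).

\subsection*{Completion of the proof}

\emph{Part (a).} Choose $\rho<\rho_2<\min(1-a,\rho+\varepsilon/8)$. Then $Nv(\emptyset)=n^{1-\rho_2+o(1)}\gg\log p_n$. By (\ref{eq:deviation}), with probability tending to one every score in step 2(a) is within $\mu v(\emptyset)$ of its mean. On this event, (\ref{eq:bessel}) gives $|\cA_1|\le K_1/\tau\le n$ in every run. By (\ref{eq:signal}), each $j\in\cM\setminus\cJ$ belongs to $\cA_1$ in its own run $(\theta,\sigma)$.

Consider a later round with $d_*<|\cA_l|\le K_1/\tau$. By (\ref{eq:balance}),
\[
Nv(\cA_l)\ge2c_4N\bar w\tau^2d_*\ge n^{\varepsilon/2-o(1)}.
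\]
The probability that some score in this round deviates from its mean by more than $\mu v(\cA_l)$ is at most $2n\exp\{-n^{\varepsilon/2-o(1)}\}$. The sum of these probabilities over all runs and rounds tends to zero.

In the absence of such deviations, (\ref{eq:signal}) keeps each important covariate in its own run, and (\ref{eq:shrink}) gives $|\cA_{l+1}|\le B|\cA_l|/(B+\mu)$ in every run. Each run therefore reaches size at most $d_*$ in $O(\log n)$ rounds, before the batches are exhausted. Hence $\cM\subseteq\hM$ and, for large $n$,
\[
|\hM|\le s_n+2|\Theta|d_*\le n^{\max(2\rho-1,0)+\varepsilon}.
\]

\emph{Part (b).} Take $\varepsilon<1-\rho$ and $\rho<\rho_2<\rho+\varepsilon/2$. Again $Nv(\emptyset)=n^{1-\rho_2+o(1)}$. By (\ref{eq:deviation}) and (\ref{eq:signal}), the conditional probability of losing an important covariate is at most $2s_n\exp\{-c_3Nv(\emptyset)\}\to0$. By (\ref{eq:deviation}) and (\ref{eq:bessel}),
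\[
\E(|\hM|\mid\cJ)\le s_n+2|\Theta|\big[K_1/\tau+2p_n\exp\{-c_3Nv(\emptyset)\}\big].
\]
Let $d_n=p_n\exp(-n^{1-\rho-\varepsilon})$. Since $a>1-\rho$, this exceeds every power of $n$ eventually. Since also $1-\rho_2>1-\rho-\varepsilon$, the displayed bound is $o(d_n)$. Markov's inequality completes this part.

\emph{Part (c).} The set $\cJ=\emptyset$ satisfies $\cJ\subseteq\cM$ and $\sum_{j\notin\cJ}\beta_{0j}^2\le r_n^2=o(1)$, which is all that was used from (\ref{eq:pilot}). With $\rho_2$ as in part (a), the first paragraph of that part shows that, with probability tending to one, $\cM\subseteq\hM$ and $|\hM|\le2|\Theta|K_1/\tau\le n^{\rho+\varepsilon}$. Since $w_i=1$, the decision about covariate $j$ involves only that covariate and the outcomes, so the procedure is marginal.

\end{document}
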